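# Stochastic symmetry-breaking and chaotic pairs in short-range Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two Ising models on $\mathbb Z^d$, $d\ge4$. Each adds a strong non-random term to the Gaussian Edwards–Anderson Hamiltonian: either a ferromagnetic nearest-neighbour coupling in $d-1$ directions, or an isotropic plaquette coupling. For both we prove the chaotic pairs scenario of Newman and Stein at all sufficiently low positive temperatures. There is a continuum of pure states, a large torus sees a single flip-related pair of them, and the periodic metastate is the image of a Haar measure. For the nearest-neighbour model we also prove temperature chaos: the overlap between two different low temperatures vanishes, provided the higher one is not too close to zero.

## 1. Introduction: Ising spins with infinitely many stochastic symmetries

A disordered system with many pure states need not display more than two of them at a time. In the *chaotic pairs* scenario of Newman and Stein [NS2, NS3], the Gibbs state of a large torus is close to the even mixture of one pure state and its spin flip. The pair comes from an infinite supply and keeps changing with the size of the torus. This scenario lies between the two-state picture of Fisher and Huse [FH] and replica symmetry breaking [MPV]; see [NRS] for a review. We prove that it occurs, at positive temperature, in translation-invariant short-range models with independent couplings.

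Bovier, van Enter and Niederhauser [BvEN] established the scenario in a mean-field Hopfield model with Gaussian patterns. There a compact group preserves the law of the disorder, each finite sample breaks this *stochastic symmetry*, and the metastate is uniform on an orbit. Other mean-field examples are in [BG, vES]. On the lattice, random boundary conditions can make a ferromagnet alternate chaotically between its two phases [vEMN]. The highly disordered model of [NS1] concerns ground states, with couplings whose law depends on the volume.

Closest to our setting is the work of White and Fisher [WF]. By an Imry–Ma comparison they argued that randomly coupled ferromagnetic slabs should have infinitely many states when $d>3$. Our first model is a Gaussian version of theirs. We know of no earlier proof of chaotic pairs with a continuum of pure states for a short-range model of this kind. Temperature chaos was predicted for lattice spin glasses in [BM]; the proofs known to us, such as [Pa], concern mean-field models.

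We now define the models. For a finite set $X$ of sites put $\sigma_X=\prod_{x\in X}\sigma_x$. Let $g_e$ be i.i.d. standard Gaussian variables indexed by the nearest-neighbour edges. The Hamiltonian is
$$
H[g](\sigma)=-\sum_e g_e\sigma_e-K\sum_{X\in\mathcal C}\sigma_X ,\tag{1.1}
$$
with one of two families $\mathcal C$ of *cells*.

* **Model L.** The cells are the horizontal edges, that is, the edges in directions $1,\dots,d-1$. We put $D=\{d\}$. This is a nearest-neighbour model with independent Gaussian couplings.
* **Model P.** The cells are all the plaquettes. We put $D=\{1,\dots,d\}$. The law of this model has all the symmetries of the lattice.

Let $G$ be the compact group of configurations $\tau$ with $\tau_X=1$ for every cell $X$. Its elements are the products over $a\in D$ of arbitrary sign functions of the coordinate $x_a$. For $a\in D$, the *sheet* $S(a,j)$ is the set of edges joining $\{x_a=j\}$ to $\{x_a=j+1\}$. If $\tau\in G$, then $\tau_e$ has a constant value $\tau_S$ on each sheet $S$. These signs and $\tau_0$ determine $\tau$, and under Haar measure they are independent and uniform.

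For any configuration $\varphi$ write $(\varphi g)_e=\varphi_eg_e$. Then
$$
H[\tau g](\tau\sigma)=H[g](\sigma)\qquad(\tau\in G),\tag{1.2}
$$
and $\tau g$ has the law of $g$. Thus $G$ is a group of stochastic symmetries, of which only $\pm1$ are exact. It replaces the rotation group of [BvEN].

Let $\mu^\tau_\Lambda[g]$ be the Gibbs measure at inverse temperature $\beta$ in a box $\Lambda$ with boundary condition $\tau$, and let $\Lambda_r=[-r,r]^d$. Let $\mu_N[g]$ be the Gibbs measure on the torus $\mathbb T_N$ of side $N$. We identify the torus with a cube centred at the origin, and give the edge leaving $x$ in a positive direction the coupling it has in $\mathbb Z^d$. Configurations on $\mathbb T_N$ are extended periodically. We add a subscript $\beta$ when needed.

All our results assume that
$$
d\ge4,\qquad K\ge K_0,\qquad K_0/K\le\beta<\infty,\tag{1.3}
$$
where $K_0$ is a large constant depending only on $d$.

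**Theorem 1:** *Assume (1.3), in either model. For every $\tau\in G$ and almost every $g$, the measures $\mu^\tau_{\Lambda_r}[g]$ converge to an extremal Gibbs measure $\mu^\tau[g]$. For $\mu^\tau[g]$-almost every $\sigma$, the set $\{x:\sigma_x\ne\tau_x\}$ has upper density at most $1/8$ on every half-line parallel to an axis.*

**Corollary 2:** *Assume (1.3), in either model. For almost every $g$ there is a set of $\tau$ of full Haar measure for which the states $\mu^\tau[g]$ are pure and mutually singular. In particular, there is a continuum of pure states.*

Two independent Haar samples differ on half of the sheets. The corresponding states therefore differ throughout the volume, and not merely along a few interfaces. Next we describe how a torus chooses among them.

**Theorem 3:** *Assume (1.3), in either model. There are elements $\tau^N=\tau^N[g]$ of $G$ such that, for large $N$,*
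$$
\mathbb E\,\mu_N\Big(\Big|\sum_{x\in\mathbb T_N}\tau^N_x\sigma_x\Big|<\tfrac34N^d\Big)\le \frac{4d}{\beta}N^{-(d-3)/2}+e^{-N^{1/3}}.\tag{1.4}
$$
*Moreover,*
$$
(g,\tau^N,\mu_N[g])\ \xrightarrow{\ \mathcal D\ }\ \big(g,\tau,\tfrac12\mu^\tau[g]+\tfrac12\mu^{-\tau}[g]\big),\tag{1.5}
$$
*where $\tau$ is uniform on $\{\tau\in G:\tau_0=1\}$ and independent of $g$.*

The Aizenman–Wehr metastate $\kappa[g]$ is the conditional law of the limiting state given $g$ [AW]. By (1.5) it exists along the full sequence of tori and is carried by even mixtures of single pairs. By Corollary 2 it has no atoms.

Write $R_N=N^{-d}\sum_x\sigma_x\sigma'_x$ for the overlap of two configurations, and $\mu^+$ for the state with $\tau\equiv1$.

**Corollary 4:** *Assume (1.3), in either model.*

*(i) The distribution of $R_N$ under $\mu_N\otimes\mu_N$ converges in probability to $\frac12\delta_q+\frac12\delta_{-q}$, where $q=\mathbb E[\mu^+(\sigma_0)^2]>1/2$.*

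*(ii) Every deterministic sequence of sizes tending to infinity has a deterministic subsequence $(N_l)$ such that $\frac1m\sum_{l\le m}\delta_{\mu_{N_l}[g]}\to\kappa[g]$ almost surely. In particular, along any such sequence $\mu_N[g]$ almost surely fails to converge.*

The selected pair is also chaotic in the temperature.

**Theorem 5:** *Consider Model L. Assume (1.3) and $\beta\le K/K_0$. Then for every finite $\beta'>\beta$,*
$$
\lim_{N\to\infty}\mathbb E\,\big(\mu_{N,\beta}[g]\otimes\mu_{N,\beta'}[g]\big)(|R_N|)=0 .
$$

To see why these results should hold, put $k=d-1$. Reversing the bonds in a patch of side $L$ of a sheet costs about $KL^{k-1}$, while the disorder offers about $L^{k/2}$. So each sheet is ordered when $k\ge3$. Reversing entire sheets costs nothing in the non-random term, but changes the free energy by about $N^{k/2}$. So the sample fixes all the sheet signs.

Section 2 contains the contour estimates. They use the joint flip of spins and disorder of Ding and Zhuang [DZ] and the coarse-graining of Fisher, Fröhlich and Spencer [FFS], applied to chains of contours crossing arbitrarily many sheets. In Section 3 we prove Theorem 1. No FKG inequality is available, and purity comes from the disagreement argument of van den Berg [vdB]. Section 4 treats the volume dependence and Section 5 the temperature dependence.

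**Remark:** We make no claim about $d=3$ or about the Edwards–Anderson model itself, which is the case $K=0$. Model P does show that, for $d\ge4$, finite range, lattice symmetry, spin-flip symmetry and i.i.d. centred Gaussian pair couplings do not together exclude chaotic pairs.

## 2. Contour estimates

Constants $c,C>0$ depend only on $d$ unless indicated otherwise. Distances are in the maximum norm. A *walk* is a sequence of sites with steps of length at most one. It *covers* a set of cells if it visits a site of each of them.

A cell $X$ is *broken* if $\sigma_X=-1$, and $\partial\sigma$ is the set of broken cells. Two broken cells are adjacent if they lie in a common unit cube. The connected components of $\partial\sigma$ are the *contours* of $\sigma$. A finite contour $\gamma$ is covered by a closed walk of length at most $2|\gamma|$. The smallest box $R(\gamma)$ containing it has diameter at most $|\gamma|$.

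**Lemma 2.1:** *Let $\gamma$ be a finite contour of a configuration on $\mathbb Z^d$. There is a configuration $\varphi_\gamma$ with $\partial\varphi_\gamma=\gamma$ which equals $1$ outside every box that meets all the cells of $\gamma$.*

**Proof:** We use the following standard fact about $\mathbb Z^m$, $m\ge2$. Suppose that signs $b_e$ equal $1$ off a finite set and have product $1$ around every plaquette. Then $b_e=\varphi_e$ for a configuration $\varphi$ equal to $1$ off a finite set.

In each unit cube, $\gamma$ contains either all the broken cells or none. In Model L we can therefore apply the fact in each horizontal layer, to the signs that are $-1$ exactly on $\gamma$.

In Model P, regard a sheet as a copy of $\mathbb Z^k$ whose points are edges. Its pairs of neighbours correspond to plaquettes. Among the four faces of a three-dimensional cube parallel to a given axis, an even number are broken. So the fact applies in each sheet. It gives signs $b_e$, equal to $1$ off a finite set, whose product over two opposite sides of a plaquette is $-1$ exactly when that plaquette is in $\gamma$. Their product over all four sides is then $1$. A second application of the fact, in $\mathbb Z^d$, gives $\varphi_\gamma$.

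Finally fix a direction $a$, and a direction $a'\ne a$ with $a'<d$. Among the sites where $\varphi_\gamma=-1$, choose $x$ to maximize first $x_a$ and then $x_{a'}$. In Model L the edge leaving $x$ in direction $a'$ is broken. In Model P the plaquette leaving $x$ in directions $a,a'$ is broken. This cell lies in $\{y:y_a\ge x_a\}$, so any box meeting it extends at least as far as $x_a$. Minimal coordinates are treated in the same way. ♦

On $\mathbb T_N$, call a contour *small* if $|\gamma|\le N/10$, and *large* otherwise. Small contours lift to $\mathbb Z^d$, so Lemma 2.1 applies to them. Let $\mathcal D(\sigma)$ be the union of their boxes $R(\gamma)$. If all contours are small, the *background*
$$
\zeta(\sigma)=\sigma\prod_\gamma\varphi_\gamma
$$
belongs to $G$ and agrees with $\sigma$ outside $\mathcal D(\sigma)$. We call $\sigma$ *regular* if all its contours are small and $\mathcal D(\sigma)$ contains at most $N/8$ sites of each line parallel to an axis.

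In this section $\mu$ and $\mu'$ stand for measures of the form $\mu_N$ or $\mu_\Lambda^\tau$, with $\tau$ non-random. In the second case we place $\Lambda$ in a torus so large that all contours are small and fewer than half of the edges of any sheet meet $\Lambda$. By Lemma 2.1 every $\varphi_\gamma$ then equals $1$ outside $\Lambda$, and the background is $\tau$.

A set $\Sigma$ of cells is *admissible* if $\Sigma=\partial\varphi$ for some $\varphi$. For $\mu^\tau_\Lambda$ we also require $\varphi=1$ outside $\Lambda$. Let $\mathcal S_n(x)$ be the family of sets of at most $n$ cells that are covered by a walk from $x$ of length at most $20n$. Counting walks, and then subsets of the cells they meet, gives $|\mathcal S_n(x)|\le e^{Cn}$.

For an integer $r\ge1$, call $\mu$ *$(x,r)$-good* if
$$
\mu(\Sigma\subset\partial\sigma)\le e^{\beta K(n/2-2|\Sigma|)}\tag{2.1}
$$
for all $n\ge r$ and all admissible $\Sigma\in\mathcal S_n(x)$.

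**Proposition 2.2:** *Assume (1.3).*

*(i) The probability that $\mu$ is not $(x,r)$-good is at most $\exp(-cK^2r^{1/3})$.*

*(ii) If $\mu$ and $\mu'$ are $(x,r)$-good, each of the following events has $\mu\otimes\mu'$-probability at most $2e^{-\beta Kr/2}$:*

* *(a) a walk inside $\mathcal D(\sigma)\cup\mathcal D(\sigma')$ joins $x$ to a site at distance at least $2r-2$;*
* *(b) $\mathcal D(\sigma)$ contains more than one eighth of a given axis-parallel segment that starts at $x$ and has at least $16r$ sites;*
* *(c) $\sigma$ has a large contour, provided $r\le N/10$.*

For $r=1$, event (a) just says that $x\in\mathcal D(\sigma)\cup\mathcal D(\sigma')$. From (b), (c) and a union bound over lines we get, for large $N$,
$$
\mathbb E\,\mu_N(\sigma\text{ is not regular})\le e^{-N^{1/3}}.\tag{2.2}
$$

The main step is a uniform bound on the effect of flipping the disorder. Put $B(\varphi)=\{e:\varphi_e=-1\}$. Call $\varphi$ *normalized* if $B(\varphi)$ contains at most half of $S(a,j)$ for every $a\in D$ and $j\ne0$.

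**Lemma 2.3:** *Let $F$ be a smooth function of the couplings of $\mathbb T_N$ with $|\partial F/\partial g_e|\le1$ for all $e$. For $K\ge K_0$ and $n\ge1$,*
$$
\mathbb P\big[F(\varphi g)-F(g)>Kn/2\ \text{ for some normalized }\varphi\text{ with }\partial\varphi\in\mathcal S_n(x)\big]\le e^{-cK^2n^{1/3}}.
$$

**Proof:** Let $g_B$ be $g$ with its signs reversed on the edge set $B$. Given the couplings outside $B\triangle B'$, the difference $F(g_B)-F(g_{B'})$ is an odd function of the remaining ones. Its Lipschitz constant is at most $2|B\triangle B'|^{1/2}$. Gaussian concentration gives, as in [DZ],
$$
\mathbb P[F(g_B)-F(g_{B'})>y]\le\exp\big(-y^2/(8|B\triangle B'|)\big).\tag{2.3}
$$
We shall join $B(\varphi)$ to the empty set through increasingly coarse sets.

*Coarse-graining.* Let $B_{-1}=B(\varphi)$, and let $B_0$ consist of its edges that lie in sheets. These sets coincide in Model P and differ by $\partial\varphi$ in Model L. A *jump* is a pair of neighbouring edges of a sheet, exactly one of which is in $B_0$. The plaquette spanned by a jump is, or contains, a cell of $\partial\varphi$. Hence there are at most $2n$ jumps, and each has a vertex on the walk covering $\partial\varphi$.

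For $2^i\le N$, cut $\mathbb Z/N\mathbb Z$ into intervals with lengths in $[2^i,2^{i+1})$. Their products divide each sheet into $k$-dimensional blocks. Let $B_i$ be the union of the blocks more than half of which lies in $B_0$.

Recall the discrete $\ell^1$ Poincaré inequality. If $Q$ is a box with sides at most $L$ and $A\subset Q$, then $\min(|A|,|Q\setminus A|)$ is at most $CL$ times the number of neighbouring pairs in $Q$ separated by $A$. Summing over blocks gives
$$
|B_i\triangle B_0|\le C2^in.\tag{2.4}
$$
A *face* of $B_i$ is an ordered pair of adjacent blocks, the first in $B_i$ and the second not. By the same inequality, the union of these two blocks contains at least $c2^{i(k-1)}$ jumps. So $B_i$ has at most $m_i=Cn2^{-i(k-1)}$ faces.

Let $I$ be the first level at which $m_I<1$ or each sheet is a single block. Then $2^{I(k-1)}\le Cn$. The set $B_I$ has no faces, so it is a union of whole sheets. By normalization these can only be sheets $S(a,0)$. Thus (2.4) bounds the number of edges of $B_0$ in all the other sheets by $C2^In$.

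Every closed line in direction $a$ contains an even number of edges of $B(\varphi)$. Hence $|B_0\cap S(a,0)|\le\sum_{j\ne0}|B_0\cap S(a,j)|$, and it follows that $|B_I|\le C2^In$. With $B_{I+1}=\emptyset$ we have
$$
|B_i\triangle B_{i+1}|\le C2^in\qquad(-1\le i\le I).\tag{2.5}
$$

*Counting.* Fix $0\le i\le I$. The faces determine $B_i$ on every sheet that has a face. On the other sheets $B_i$ is empty, except possibly on the at most $d$ sheets $S(a,0)$, which may be full.

A face contains a jump, so it is specified by a site of the walk and one of $C$ labels. List these sites in the order of their visits. If there are $m$ faces, the successive displacements $z_1,\dots,z_m$, starting from $x$, satisfy $\sum|z_l|\le20n$. For $0<t\le1$ the number of such sequences is at most
$$
e^{20tn}\Big(\sum_{z\in\mathbb Z^d}e^{-t|z|}\Big)^m\le e^{20tn}(C/t)^{dm}.
$$
Take $t=2^{-i(k-1)}$ and sum over $m\le m_i$. As $\varphi$ varies, $B_i$ takes at most
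$$
\exp\big(C(i+2)\,n\,2^{-i(k-1)}\big)\tag{2.6}
$$
values. This also holds for $i=-1$, because $B_0$ and $\partial\varphi$ determine $B_{-1}$.

*Summation.* If $F(\varphi g)-F(g)>Kn/2$, then for some $-1\le i\le I$,
$$
F(g_{B_i})-F(g_{B_{i+1}})>\frac{Kn}{4(i+2)^2}.
$$
By (2.3), (2.5) and (2.6), the probability that this happens at level $i$ for some $\varphi$ is at most
$$
\exp\big(C(i+2)n2^{-i(k-1)}-cK^2n2^{-i}(i+2)^{-4}\big).
$$
Since $k\ge3$ and $K$ is large, the second term in the exponent is at least twice the first. Also $2^i(i+2)^4\le Cn^{2/3}$, because $2^I\le Cn^{1/2}$. Summing over the at most $C(1+\log n)$ levels proves the lemma. ♦

**Proof of Proposition 2.2:** Let $Z[g]$ be the partition function of $\mu$, and let $\Sigma=\partial\varphi$ be admissible. If $\Sigma\subset\partial\sigma$, then $H[\varphi g](\varphi\sigma)=H[g](\sigma)-2K|\Sigma|$. Summing over such $\sigma$ gives
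$$
\mu(\Sigma\subset\partial\sigma)\le e^{-2\beta K|\Sigma|}\,Z[\varphi g]/Z[g].
$$
For $\mu_\Lambda^\tau$ the flip $\varphi$ is already normalized. For $\mu_N$ we normalize it by multiplying by a periodic element of $G$, whose signs on the sheets with $j\neq0$ can be chosen freely. This does not change $\Sigma$. Lemma 2.3 with $F=\beta^{-1}\ln Z$, summed over $n\ge r$, proves (i).

For (ii), let $\mathcal E_n$ be the event that there are admissible sets $\Sigma\subset\partial\sigma$ and $\Sigma'\subset\partial\sigma'$, both in $\mathcal S_n(x)$, with $|\Sigma|+|\Sigma'|=n$. By (2.1),
$$
\mu\otimes\mu'(\mathcal E_n)\le e^{2Cn}e^{\beta Kn-2\beta Kn}\le e^{-\beta Kn/2}.
$$
It suffices to show that each of (a), (b), (c) implies $\mathcal E_n$ for some $n\ge r$.

In case (a), choose a chain of distinct small contours of $\sigma$ or $\sigma'$ whose successive boxes are within distance one, and whose first and last boxes contain the two ends of the walk. Let $n$ be their total size. The ends are at distance at most $2n-1$, so $n\ge r$. Entering a box, covering its contour and passing to the next box takes at most $5|\gamma|$ steps. Let $\Sigma$ and $\Sigma'$ be the unions of the chosen contours of $\sigma$ and $\sigma'$ respectively.

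In case (b), let the segment have $\ell$ sites. Let $\Sigma$ be the union of the small contours of $\sigma$ whose boxes meet it, and let $\Sigma'=\emptyset$. Each box contains at most $2|\gamma|$ sites of the segment, so $n>\ell/16$. Walking along the segment, with one excursion to each contour, takes at most $\ell+4n\le20n$ steps.

In case (c), let $\Sigma$ be the union of all the large contours, and let $\Sigma'=\emptyset$. The set $\Sigma$ is admissible, since it is what remains of $\partial\sigma$ after the small contours are erased. A large contour can be reached from anywhere in $N/2\le5|\gamma|$ steps. So a walk of length at most $7n$ covers $\Sigma$, and $n>N/10$. ♦

## 3. The pure states

The estimates just proved apply to two replicas at once. The following version of the argument of [vdB] turns them into a comparison of states.

**Lemma 3.1:** *Let $\nu,\nu'$ be probability measures whose conditional distributions in a finite set $\Lambda$ are the Gibbs distributions for $\beta H[g]$. If $f$ depends only on the spins in $A\subset\Lambda$, then*
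$$
|\nu(f)-\nu'(f)|\le2\|f\|_\infty\ \nu\otimes\nu'\big(\text{a walk in }\{x:\sigma_x\ne\sigma'_x\}\text{ joins }A\text{ to }\Lambda^c\big).
$$

**Proof:** Let $V$ be the set of sites reached from $A$ by walks in $\{\sigma\ne\sigma'\}$. On the event $V\subset\Lambda$, exchange $\sigma$ and $\sigma'$ on $V$. This is an involution which preserves $V$ and reverses the sign of $f(\sigma)-f(\sigma')$.

Edges and cells have diameter one. If one of them meets $V$, the two configurations agree at its sites outside $V$. Hence the exchange preserves the sum of the two energies, and therefore preserves $\nu\otimes\nu'$. So the event $V\subset\Lambda$ contributes zero to $\nu(f)-\nu'(f)$. ♦

**Proof of Theorem 1:** Let $\Lambda,\Lambda'$ be boxes containing $\Lambda_r$. Configurations drawn from $\mu^\tau_\Lambda$ and $\mu^\tau_{\Lambda'}$ can differ only on $\mathcal D(\sigma)\cup\mathcal D(\sigma')$. Lemma 3.1 and Proposition 2.2, case (a), give for each local $f$
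$$
\mathbb E\,|\mu^\tau_\Lambda(f)-\mu^\tau_{\Lambda'}(f)|\le C_fe^{-r^{1/3}}.
$$
This is summable in $r$. Thus $\mu^\tau_{\Lambda_r}$ converges almost surely to a Gibbs measure $\mu^\tau$, jointly measurable in $(g,\tau)$. Uniformly in $\tau$ and in boxes $\Lambda\supset\Lambda_r$,
$$
\mathbb E\,|\mu^\tau_\Lambda(f)-\mu^\tau(f)|\le C_fe^{-r^{1/3}}.\tag{3.1}
$$

The event that a walk in $\{\sigma\ne\sigma'\}$ leads from $x$ to a given distance is local. Its bound therefore passes to the limit. Hence, for almost every $g$, all disagreement clusters are finite under $\mu^\tau\otimes\mu^\tau$.

Let $T$ be a tail event of positive measure. Then $\mu^\tau(\cdot\,|\,T)$ is a Gibbs measure bounded by a multiple of $\mu^\tau$. Lemma 3.1, with $\Lambda\uparrow\mathbb Z^d$, shows that it equals $\mu^\tau$. So $\mu^\tau$ is tail trivial, that is, extremal.

By case (b), the averaged probability that $\sigma\ne\tau$ on more than one eighth of a segment is summable in the length of the segment. This event is local too. The Borel–Cantelli lemma gives the density bound. ♦

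Case (a) with $r=1$ also gives
$$
\mathbb E\,\mu^\tau(\sigma_x\ne\tau_x)\le1/8.\tag{3.2}
$$
By (1.2), if $\sigma$ has law $\mu^\tau[g]$ and $\rho\in G$, then $\rho\sigma$ has law $\mu^{\rho\tau}[\rho g]$. By (3.1), the states are also covariant under translations.

**Proof of Corollary 2:** By Fubini's theorem it suffices to show that no $\sigma$ satisfies the density bound for two different elements $\tau,\tau'$. This is clear if $\tau'=-\tau$. Otherwise $\tau_S\ne\tau'_S$ for some sheet $S$. Every edge of $S$ then has an endpoint where $\sigma$ differs from $\tau$ or from $\tau'$. A half-line of such edges would be covered by four sets of upper density at most $1/8$, which is impossible. ♦

**Lemma 3.2:** *Let $\beta,\beta'$ satisfy (1.3), and let $\tau,\tau'\in G$ be invariant under a group of translations. Then $\mathbb P(dg)\,\mu^\tau_\beta[g](d\sigma)\,\mu^{\tau'}_{\beta'}[g](d\sigma')$ is invariant and mixing under that group.*

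**Proof:** Invariance follows from translation covariance. Split the covariance of two distant bounded local functions by conditioning on $g$. The conditional covariance tends to zero because both states are tail trivial. The conditional means are translates of fixed functions of an i.i.d. field, so their covariance tends to zero as well. ♦

## 4. Selection of a pair, volume dependence, empirical metastates

For a sheet $S$ of $\mathbb T_N$ put $O_S=N^{-k}\sum_{e\in S}\sigma_e$. A regular configuration with background $\zeta$ satisfies
$$
\zeta_SO_S\ge\tfrac12\quad\text{for all }S,\qquad\sum_x\zeta_x\sigma_x\ge\tfrac34N^d.\tag{4.1}
$$
Let $t_S[g]$ be the sign of $\mu_N[g](O_S)$, with the value $+1$ at zero. Define $\tau^N\in G$ by $\tau^N_0=1$ and $\tau^N_S=t_S$, reading sheet indices modulo $N$.

Let $\mathcal R(\tau)$ be the set of regular configurations with background $\tau$. Put $\nu_N=\mu_N(\cdot\,|\,\mathcal R(\tau^N))$, with an arbitrary convention if this set is empty.

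**Proposition 4.1:** *Assume (1.3).*

*(i) For large $N$, $\mathbb E\,\mu_N\big(\sigma\notin\mathcal R(\tau^N)\cup\mathcal R(-\tau^N)\big)$ is at most the right-hand side of (1.4).*

*(ii) Let $g^\circ$ be obtained from $g$ by setting a fixed finite set of couplings to zero. Then $\mathbb P(t_S[g]\ne t_S[g^\circ])\to0$ for each sheet $S$.*

*(iii) For each local $f$,*
$$
\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb E\,\big|\nu_N(f)-\mu^{\tau^N}_{\Lambda_r}(f)\big|=0 .
$$

**Proof:** (i) Gaussian integration by parts gives
$$
\beta N^k\,\mathbb E\operatorname{Var}_{\mu_N}(O_S)=\mathbb E\Big[\mu_N(O_S)\sum_{e\in S}g_e\Big]\le N^{k/2}.
$$
If $\sigma$ is regular and $\zeta_S\ne t_S$, then $|O_S-\mu_N(O_S)|\ge1/2$ by (4.1). This has averaged probability at most $4\beta^{-1}N^{-k/2}$. Sum over the at most $dN$ sheets and use (2.2).

(ii) Let $W$ be the set of modified edges. The density of $\mu_N[g^\circ]$ with respect to $\mu_N[g]$ is at most $\exp(2\beta\sum_{e\in W}|g_e|)$, which does not depend on $N$. By (i), both measures therefore give the event $\{t_S[g]\,O_S\ge1/2\}$ a mass tending to one in probability. Consequently $t_S[g]\,\mu_N[g^\circ](O_S)>0$ with probability tending to one.

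(iii) Let $f$ depend on the spins in $A\subset\Lambda_{r/2}$. Let $\tilde\nu_N$ be $\mu_N$ conditioned on
$$
\sum_{x\in\mathbb T_N\setminus\Lambda_r}\tau^N_x\sigma_x>0 .
$$
This measure has the Gibbs conditional distributions in $\Lambda_r$. By (i), (4.1) and spin-flip symmetry, the total variation distance between $\tilde\nu_N$ and $\nu_N$ tends to zero in probability. Also $\nu_N\le3\mu_N$ with probability tending to one.

Under $\nu_N\otimes\mu^{\tau^N}_{\Lambda_r}$ the two backgrounds coincide. Suppose that $\mu_N$ and $\mu^{\tau^N}_{\Lambda_r}$ are $(x,\lfloor r/4\rfloor)$-good for all $x\in A$. Lemma 3.1, applied to $\tilde\nu_N$, and Proposition 2.2 then give
$$
\big|\nu_N(f)-\mu^{\tau^N}_{\Lambda_r}(f)\big|\le C_fe^{-cr}+o(1),
$$
where the last term tends to zero in probability.

It remains to bound the probability that one of the two measures is not good. For $\mu_N$ this is Proposition 2.2(i). For the other measure the boundary condition is random. However, $\mu^\tau_{\Lambda_r}$ depends only on $\tau_0$, on finitely many signs $\tau_S$, and on the couplings in the set $W$ of edges meeting $\Lambda_r$. By (ii) we may replace the relevant signs of $\tau^N$ by $t_S[g^\circ]$, which are independent of those couplings. Proposition 2.2(i) then applies conditionally on these signs. ♦

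**Proof of Theorem 3:** The bound (1.4) follows from Proposition 4.1(i) and (4.1).

Fix finitely many sheets and a finite set $W$ of edges. The signs $t_S[g^\circ]$ are independent of the couplings in $W$. For periodic $\rho\in G$, the field $\rho g^\circ$ has the law of $g^\circ$, and
$$
\mu_N[\rho g^\circ](O_S)=\rho_S\,\mu_N[g^\circ](O_S).
$$
For large $N$, every sign pattern on our sheets is realized by some such $\rho$. The proof of (ii) showed that these averages are non-zero with probability tending to one. So their signs are asymptotically uniform. With (ii), this shows that $(g,\tau^N)$ converges in law to the pair $(g,\tau)$ of the theorem.

The function $\mu^\tau_{\Lambda_r}[g](f)$ is continuous in $(g,\tau)$. Proposition 4.1(iii) and (3.1) therefore give
$$
(g,\tau^N,\nu_N)\xrightarrow{\ \mathcal D\ }(g,\tau,\mu^\tau[g]).\tag{4.2}
$$
By (i), $\mu_N$ is close in total variation to the even mixture of $\nu_N$ and its spin flip. This proves (1.5). ♦

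**Proof of Corollary 4:** (i) With probability tending to one, two replicas are regular and their backgrounds differ by a global sign $s$. Put $s=1$ otherwise. Let $R^{(r)}$ be their overlap averaged over $\Lambda_r$. Translation invariance and the triangle inequality give
$$
\mathbb E\,\mu_N^{\otimes2}(|sR_N-q|)\le\mathbb E\,\mu_N^{\otimes2}(|sR^{(r)}-q|).
$$
By (4.2) and (1.2), the right-hand side converges to $\mathbb E\,(\mu^+)^{\otimes2}(|R^{(r)}-q|)$. This tends to zero as $r\to\infty$, by Lemma 3.2. The distribution of $R_N$ is symmetric, and $q\ge(3/4)^2$ by (3.2).

(ii) This is an instance of the subsequence principle of [NS4]; we include the short argument. For a continuous function $F$ of the state, put $Y_N=F(\mu_N)-\kappa[g](F)$. By (1.5), $Y_N\to0$ weakly in $L^2(\mathbb P)$.

Choose $N_m$ successively so that $|\mathbb E\,Y_{N_m}Y_{N_l}|\le2^{-m}$ for all $l<m$ and for the first $m$ members of a dense sequence of functions $F$. The average of the first $m$ terms then has second moment $O(1/m)$. It tends to zero almost surely along the squares, and hence, by boundedness, along all integers. Since $\kappa[g]$ has no atoms, $\mu_{N_m}[g]$ cannot converge. ♦

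## 5. Temperature dependence

Throughout this section we consider Model L. We identify $G$ with $\{\pm1\}^{\mathbb Z}$ and write $S_j=S(d,j)$.

The idea is to perturb the disorder in a way that one temperature feels and the other does not. In the limit $N\to\infty$, we use this to reverse the relative sign of the two selected states at one sheet, and at no other sheet within finite distance. Such a reversal is incompatible with a non-zero overlap.

For a vertical edge $e$ and a bounded even function $v$, put
$$
\alpha_\beta(v)=\mathbb E\big[v(g_e)\,\mu^+_\beta(\sigma_e)\big].
$$
By (3.2), $\alpha_\beta(1)\ge1/2$. By (1.2),
$$
\mathbb E\big[v(g_e)\,\mu^\tau_\beta(\sigma_e)\big]=\alpha_\beta(v)\,\tau_e .\tag{5.1}
$$

**Lemma 5.1:** *Under the hypotheses of Theorem 5 there is an even $w\in C_c^\infty(\mathbb R)$ with $\alpha_\beta(w)=0$ and $\alpha_{\beta'}(w)=1$.*

**Proof:** We have $\mu^+_{\Lambda_r}(\sigma_e)=\tanh(\beta g_e+h_r)$, where $h_r$ does not depend on $g_e$. Flipping an endpoint $x$ of $e$ shows that
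$$
|h_r|\le\beta\Big(2dK+\sum_{e'\ni x,\ e'\ne e}|g_{e'}|\Big).\tag{5.2}
$$
By Theorem 1, $h_r$ converges to a variable $h$ independent of $g_e$. Symmetrizing in $g_e$ gives $\alpha_\beta(v)=\mathbb E[v(g_e)f_\beta(g_e)]$, where
$$
f_\beta(y)=\mathbb E\,\frac{\sinh2h}{\cosh2h+\cosh2\beta y}.
$$
By (5.2) and dominated convergence, $e^{2\beta y}f_\beta(y)\to2\,\mathbb E\sinh2h$ as $y\to\infty$.

This limit is positive when $\beta\le K/K_0$. Indeed, with probability at least $1-Ce^{-cK^2}$ we have $|g_e|\le K/16$ and, by Proposition 2.2, $\mu^+_{\Lambda_r}(\sigma_e=-1)\le4e^{-\beta K/2}$. On this event $\beta g_e+h_r\ge\beta K/8$, so $h_r\ge1$. Hence $\mathbb P(h<1)\le Ce^{-cK^2}$. The Cauchy–Schwarz inequality and (5.2) now give, for large $K_0$,
$$
\mathbb E\,e^{-2h}\le e^{-2}+C\exp\big(-cK^2+C\beta K+C\beta^2\big)<1<\mathbb E\,e^{2h}.
$$

On the other hand $f_{\beta'}(y)=O(e^{-2\beta'y})$, and $f_{\beta'}$ is not identically zero. So $f_{\beta'}$ is not a multiple of $f_\beta$, and $w$ exists. ♦

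On the torus the product of the sheet signs of a background is $1$, so sheets must be reversed in pairs. We therefore work near two distant sheets. Put $m=\lfloor N/2\rfloor$, and let the index $i=(j,\epsilon)\in\mathbb Z\times\{0,1\}$ label the sheet $S_{j+\epsilon m}$.

A *perturbation* $\lambda$ assigns to each index $i$ a rational linear combination $\lambda_i$ of the functions $1$ and $w$, with only finitely many $\lambda_i$ non-zero. For large $N$ put
$$
g^\lambda_e=g_e+N^{-k/2}\lambda_i(g_e)\qquad\text{for $e$ in the sheet labelled }i,
$$
and leave the other couplings unchanged. The density of one perturbed coupling with respect to the standard Gaussian has second moment $1+O(N^{-k})$. Only $O(N^k)$ couplings are perturbed. Hence, for all events $E$,
$$
\mathbb P(g^\lambda\in E)\le C_\lambda\,\mathbb P(g\in E)^{1/2}.\tag{5.3}
$$

For a bounded continuous local function $f(g,\sigma,\sigma')$ and two inverse temperatures $\beta_1,\beta_2$ satisfying (1.3), define
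$$
Q_f(\tau,\tau')=\mathbb E\,\big(\mu^\tau_{\beta_1}[g]\otimes\mu^{\tau'}_{\beta_2}[g]\big)(f).
$$
This is a continuous function on $G\times G$, by (3.1).

**Lemma 5.2:** *Given $g$, draw $\sigma$ and $\sigma'$ independently from $\mu_{N,\beta_1}[g^\lambda]$ and $\mu_{N,\beta_2}[g^{\lambda'}]$. Let $\zeta,\zeta'$ be their backgrounds, set equal to $1$ for irregular configurations. Then the average of the $N^k$ horizontal translates of $f$, minus $Q_f(\zeta,\zeta')$, tends to zero in mean. The same holds with the origin moved to height $m$.*

**Proof:** By (5.3), the convergence statements in Proposition 4.1 remain true for the perturbed couplings. Pass to a subsequence along which $(g,\zeta,\zeta',\sigma,\sigma')$ converges in law. The perturbations act coordinatewise, so (i) and (ii) show that $(\zeta,\zeta')$ is independent of $g$ in the limit. They also tend to zero uniformly. Hence (iii) and (3.1) show that the limiting conditional law of $(\sigma,\sigma')$ is $\mu^\zeta_{\beta_1}[g]\otimes\mu^{\zeta'}_{\beta_2}[g]$.

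For each $N$, horizontal translations preserve the joint law and fix the backgrounds. So the mean error for the full average is at most the mean error for the average over a horizontal cube of side $L$. Let $N\to\infty$ and then $L\to\infty$, using Lemma 3.2. The argument at height $m$ is identical. ♦

We now construct a limiting energy landscape for the sheet signs. With $Z$ the torus partition function, put
$$
\psi_N(\lambda)=\frac1{\beta N^{k/2}}\ln\frac{Z[g^\lambda]}{Z[g]}.
$$
Let $t_i^N(\lambda)$ be the sign $t_S[g^\lambda]$ of the sheet labelled $i$. The function $\psi_N$ is convex, and for fixed $\lambda$ it is bounded uniformly in $N$. Its derivative when $\lambda_i$ is varied in the direction $v$ is the Gibbs average of $N^{-k}\sum_ev(g_e)\sigma_e$ over that sheet. By Lemma 5.2 and (5.1), this equals $\alpha_\beta(v)\,t^N_i(\lambda)+o(1)$ in probability.

Use primes for the same objects at $\beta'$. From any sequence of sizes, extract a subsequence along which the countable family of all $\psi_N(\lambda),\psi'_N(\lambda),t^N(\lambda),t'^N(\lambda)$ converges in law. Drop $N$ to denote the limit, and write $t=t(0)$, $t'=t'(0)$. The following construction and Lemma 5.3 apply at either temperature.

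By convexity, almost surely for all $\lambda,\tilde\lambda$,
$$
\psi(\tilde\lambda)\ge\psi(\lambda)+\sum_i\alpha_\beta(\tilde\lambda_i-\lambda_i)\,t_i(\lambda).\tag{5.4}
$$
For a finite index set $I$ and $b\in\{\pm1\}^I$, let $\Phi_I(b)\in[-\infty,0]$ be the infimum of $\psi(\lambda)-\sum_i\alpha_\beta(\lambda_i)b_i$ over the $\lambda$ supported in $I$. For such $\lambda$, (5.4) gives
$$
\psi(\lambda)=\max_b\Big(\Phi_I(b)+\sum_{i\in I}\alpha_\beta(\lambda_i)b_i\Big),\qquad\text{with the maximum attained at }b=t(\lambda)|_I.\tag{5.5}
$$
Write $sb$ for the perturbation with constant components $sb_i$. Then
$$
\Phi_I(b)=\lim_{s\to\infty}\big(\psi(sb)-s\,\alpha_\beta(1)|I|\big).\tag{5.6}
$$
It follows that, for $I\subset I'$, $\Phi_I(b)$ is the maximum of $\Phi_{I'}$ over the extensions of $b$. Put $\Delta_i=-\Phi_{\{i\}}(-t_i)$. Then
$$
\Phi_I(t|_I)=0,\qquad\Phi_I(b)\le-\Delta_i\quad\text{if }b_i\ne t_i.\tag{5.7}
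$$
Let $I_j=\{-j,\dots,j\}\times\{0,1\}$, and let $\theta$ reverse the two signs indexed by $I_0$.

**Lemma 5.3:** *Almost surely, all $\Phi_I(b)$ are finite and all $\Delta_i$ are positive. Moreover, for all sufficiently large $j$:*

*(i) $\Delta_i\ge2j^{-2}$ for $i\in I_j\setminus I_{j-1}$;*

*(ii) whenever $b,\tilde b\in\{\pm1\}^{I_j}$ agree on $I_{j-1}$,*
$$
\big|\Phi_{I_j}(\theta b)-\Phi_{I_j}(\theta\tilde b)-\Phi_{I_j}(b)+\Phi_{I_j}(\tilde b)\big|\le j^{-2}.\tag{5.8}
$$

**Proof:** Any two patterns $b,\tilde b$ on $I$ are related by a periodic element of $G$ that reverses at most $|I|+1$ sheets. By (1.2) and (2.3), the differences $\psi_N(sb)-\psi_N(s\tilde b)$ are tight, uniformly in $s$ and $N$. Since $\max\Phi_I=0$, (5.6) shows that every $\Phi_I(b)$ is finite.

Next apply the constant perturbations $\pm s$ at the single index $i$. By (5.4), $t_i(s)\ge t_i(-s)$. If $\Delta_i<s$, then (5.5) and $\alpha_\beta(1)\ge1/2$ give $t_i(\pm s)=\pm1$. The two perturbed disorder laws are Gaussian shifts by opposite vectors of length $s$, so their total variation distance is at most $s$. Thus
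$$
\mathbb P(\Delta_i<s)\le\mathbb P(t_i(s)=1)-\mathbb P(t_i(-s)=1)\le s .
$$
This gives positivity and, by the Borel–Cantelli lemma, (i).

For (ii), fix $j,b,\tilde b$ and put $F(g)=\psi_N(sb)-\psi_N(s\tilde b)$. Let $\theta g$ be $g$ with its signs reversed on $S_0\cup S_m$. By (1.2), $F(\theta g)=\psi_N(s\theta b)-\psi_N(s\theta\tilde b)$.

We use the Maurey–Pisier inequality [Pi]: a Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb E\,e^{f-\mathbb Ef}\le\mathbb E\,e^{\pi^2|\nabla f|^2/8}$. Given the couplings outside $S_0\cup S_m$, the variables $F(g)$ and $F(\theta g)$ have the same law. With the Cauchy–Schwarz inequality we obtain, for real $y$,
$$
\mathbb E\,e^{y(F(\theta g)-F(g))}\le\mathbb E\,e^{\pi^2y^2V/2},\qquad V=N^{-k}\sum_{e\in S_0\cup S_m}\big(\mu_N[g^{sb}](\sigma_e)-\mu_N[g^{s\tilde b}](\sigma_e)\big)^2\le8 .
$$

Expand the square and apply Lemma 5.2 to $f=\sigma_e\sigma'_e$. Up to an error tending to zero in probability, the contribution of $S_0$ to $V$ is the function
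$$
(\tau,\tilde\tau)\mapsto\mathbb E\big(\mu^\tau(\sigma_e)-\mu^{\tilde\tau}(\sigma_e)\big)^2,\qquad e\in S_0,
$$
evaluated at the two selected backgrounds. If these have the same signs on the sheets $S_l$ with $|l|<j$, then (3.1) bounds this value by $Ce^{-j^{1/3}}$. The same holds at height $m$.

By (5.5) and the finiteness of $\Phi_{I_j}$, the selected patterns on $I_j$ are $b$ and $\tilde b$ with a probability that tends to one as first $N\to\infty$ and then $s\to\infty$. Let $M$ be the expression inside the absolute value in (5.8). Fatou's lemma and (5.6) give
$$
\mathbb E\,e^{yM}\le\exp\big(Cy^2e^{-j^{1/3}}\big).
$$
Hence $\mathbb P(|M|>j^{-2})\le2\exp(-cj^{-4}e^{j^{1/3}})$. There are at most $e^{Cj}$ pairs $(b,\tilde b)$, so the Borel–Cantelli lemma proves (ii). ♦

**Proposition 5.4:** *Almost surely there is a perturbation $\lambda$ with $t(\lambda)=t$ and $t'(\lambda)=\theta t'$.*

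**Proof:** Choose $J$ so that (i) and (ii) of Lemma 5.3 hold at $\beta'$ for all $j>J$. Choose an integer $s>\max|\Phi'_{I_J}|$. Put $\lambda_i=s\,(\theta t')_i\,w$ for $i\in I_J$, and $\lambda_i=0$ otherwise.

Since $\alpha_\beta(w)=0$, (5.5) and (5.7) give $t(\lambda)=t$. Since $\alpha_{\beta'}(w)=1$, (5.5) gives $t'(\lambda)=\theta t'$ on $I_J$.

Suppose that this equality holds on $I_{j-1}$, where $j>J$. By (5.5), $t'(\lambda)|_{I_j}$ maximizes $\Phi'_{I_j}$ among the extensions of $\theta t'|_{I_{j-1}}$. Any extension other than $\theta t'|_{I_j}$ has the form $\theta b$, where $b=t'$ on $I_{j-1}$ and $b_i\ne t'_i$ for some $i\in I_j\setminus I_{j-1}$. By (5.7) and Lemma 5.3,
$$
\Phi'_{I_j}(\theta b)-\Phi'_{I_j}(\theta t'|_{I_j})\le\Phi'_{I_j}(b)+j^{-2}\le-j^{-2}<0 .
$$
So the equality holds on $I_j$, and by induction everywhere. ♦

**Proof of Theorem 5:** Put $\omega_j(\lambda)=t_{(j,0)}(\lambda)\,t'_{(j,0)}(\lambda)$ and $\omega=\omega(0)$. The sequence $\omega$ is stationary, by translation invariance on the torus. By (5.3), the law of each $\omega(\lambda)$ is absolutely continuous with respect to that of $\omega$.

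Take $f=\sigma_0\sigma'_0$ and the inverse temperatures $\beta,\beta'$. By (1.2), $Q_f(\tau,\tau')=p(\tau\tau')$ for a continuous odd function $p$ on $G$. Define $u\in G$ by $u_0=1$ and $u_ju_{j+1}=\omega_j$. With $T$ the shift, put
$$
A^\pm(\omega)=\lim_{L\to\infty}\frac1L\sum_{j=1}^Lp(T^{\pm j}u).
$$
After multiplication by an independent uniform sign, $u$ is stationary. By the ergodic theorem, both limits exist and $A^+(\omega)=A^-(\omega)$ almost surely. By absolute continuity, the same holds simultaneously for all the countably many sequences $\omega(\lambda)$.

By Proposition 5.4, one of these sequences is $\omega$ with only $\omega_0$ reversed. This change reverses $u_j$ for $j\ge1$ and leaves $u_j$ unchanged for $j\le0$. Since $p$ is continuous and odd, it reverses $A^+$ and preserves $A^-$. Therefore $A^+(\omega)=0$ almost surely.

Finally, by translation invariance, the mean of $|R_N|$ is at most the mean absolute value of the overlap averaged over the layers $1,\dots,L$. By Lemma 5.2, the latter converges along our subsequence to
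$$
\mathbb E\,\Big|\frac1L\sum_{j=1}^Lp(T^ju)\Big|,
$$
which tends to zero as $L\to\infty$. Every sequence of sizes contains such a subsequence, so the theorem follows. ♦

## References

[AW] M. Aizenman, J. Wehr, *Rounding effects of quenched randomness on first-order phase transitions*, Comm. Math. Phys. **130**, 489–528, 1990.

[vdB] J. van den Berg, *A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet*, Comm. Math. Phys. **152**, 161–166, 1993.

[BvEN] A. Bovier, A. C. D. van Enter, B. Niederhauser, *Stochastic symmetry-breaking in a Gaussian Hopfield model*, J. Stat. Phys. **95**, 181–213, 1999.

[BG] A. Bovier, V. Gayrard, *Metastates in the Hopfield model in the replica symmetric regime*, Math. Phys. Anal. Geom. **1**, 107–144, 1998.

[BM] A. J. Bray, M. A. Moore, *Chaotic nature of the spin-glass phase*, Phys. Rev. Lett. **58**, 57–60, 1987.

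[DZ] J. Ding, Z. Zhuang, *Long range order for random field Ising and Potts models*, Comm. Pure Appl. Math. **77**, 2024; arXiv:2110.04531.

[vEMN] A. C. D. van Enter, I. Medveď, K. Netočný, *Chaotic size dependence in the Ising model with random boundary conditions*, Markov Process. Related Fields **8**, 2002; arXiv:math-ph/0108011.

[vES] A. C. D. van Enter, H. G. Schaap, *Infinitely many states and stochastic symmetry in a Gaussian Potts–Hopfield model*, J. Phys. A **35**, 2002; arXiv:cond-mat/0112025.

[FFS] D. S. Fisher, J. Fröhlich, T. Spencer, *The Ising model in a random magnetic field*, J. Stat. Phys. **34**, 863–870, 1984.

[FH] D. S. Fisher, D. A. Huse, *Absence of many states in realistic spin glasses*, J. Phys. A **20**, L1005–L1010, 1987.

[MPV] M. Mézard, G. Parisi, M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific, 1987.

[NRS] C. M. Newman, N. Read, D. L. Stein, *Metastates and replica symmetry breaking*, arXiv:2204.10345, 2022.

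[NS1] C. M. Newman, D. L. Stein, *Spin-glass model with dimension-dependent ground state multiplicity*, Phys. Rev. Lett. **72**, 2286, 1994.

[NS2] C. M. Newman, D. L. Stein, *Spatial inhomogeneity and thermodynamic chaos*, Phys. Rev. Lett. **76**, 4821–4824, 1996.

[NS3] C. M. Newman, D. L. Stein, *Simplicity of state and overlap structure in finite-volume realistic spin glasses*, Phys. Rev. E **57**, 1356, 1998.

[NS4] C. M. Newman, D. L. Stein, *Thermodynamic chaos and the structure of short-range spin glasses*, in *Mathematical Aspects of Spin Glasses and Neural Networks*, A. Bovier and P. Picco (eds.), Birkhäuser, 1998.

[Pa] D. Panchenko, *Chaos in temperature in generic 2p-spin models*, Comm. Math. Phys. **346**, 703–739, 2016.

[Pi] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[WF] O. L. White, D. S. Fisher, *Scenario for spin-glass phase with infinitely many states*, Phys. Rev. Lett. **96**, 137204, 2006; arXiv:cond-mat/0412335.
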